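# A Short Proof of the Optimal Rate of Ensemble Distillation in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ensemble distillation lets the clients in federated learning (FL) cooperate by exchanging only their predictions on unlabeled public inputs. Park, Hong, and Hwang (2023) proved that, for kernel ridge regression (KRR), an iterative de-regularized version of this method gives every client the convergence rate of centralized training, however many clients there are. We give a short, self-contained proof of their theorem. In the norm defined by the public data, the local covariance operators are positive and have a well-conditioned sum. This alone gives the iteration a spectral gap of the right size, so no local covariance operator has to be estimated. The proof uses a contraction, a variance computation, and one elementary moment bound. It also gives an explicit constant, needs fewer public inputs, requires only bounded noise variance, and covers the previously excluded regularity $r=0$.

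## 1. Introduction

Labeled data are often divided among many owners who cannot disclose them. Federated learning (McMahan et al., 2017) asks whether these owners can still learn as well as if their data were pooled. In distillation based FL (Li & Wang, 2019; Lin et al., 2020), the models stay with their owners too. Each client predicts on a public set of unlabeled inputs, a server averages the predictions, and the clients retrain with the averages as pseudo labels.

Park et al. (2023) answered the question for KRR. Their main result (Theorem 5.5 there, Theorem 4.1 below) concerns $m$ clients with $N$ examples each. It says that every client attains the optimal rate for $mN$ examples, provided that the server de-regularizes the pseudo labels and the public dataset is large enough. The difficulty is that one round removes only about a $1/m$ fraction of the error. Errors made in each round are therefore amplified about $m$ times, and $N$ may be too small for any local quantity to concentrate. The original proof handles this with a long perturbation analysis of the limit.

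We show that positivity can replace that analysis. The contributions are the following:

1. First, we bound the error of every client for arbitrary fixed inputs, in terms of the pooled and public covariance operators only (Section 4.3).
2. Second, we deduce the theorem of Park et al. for the same algorithm and hyperparameters, under weaker assumptions (Section 4.2). The proof, in Appendices A.1, A.2 and B, uses no lemma of their paper and no external concentration inequality.
3. Lastly, we note that the same bound gives the faster rates available for kernels of small effective dimension (Section 4.4). The main proof does not depend on this part.

## 2. Related Works

**Distillation Based FL with Kernels:** The closest work is Park et al. (2023), whose proof is the only earlier proof of the theorem known to us. It computes the limit in closed form, analyzes an auxiliary semi-supervised distributed estimator, and proves a projection rate in the RKHS norm. It then controls an inverse operator by operator convexity and a Neumann expansion of order $\lceil 1/r\rceil$. We need none of these steps. We do keep two of their ideas and prove them again: de-regularization amounts to a projection (their Lemma C.6), and the iteration is a contraction after a change of metric. Park et al. (2024) obtain nearly optimal rates for a different algorithm, based on gradient descent, and allow unbalanced data and a shifted public distribution. That result does not cover the algorithm studied here.

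**Proximal Methods in FL:** In our notation a distillation round is a FedProx step (Li et al., 2020) in a data-dependent metric, combined with a projection. Su et al. (2021) analyze kernel FedProx by comparing its averaged local resolvents with the pooled kernel matrix, losing a factor that depends on the largest local kernel norm. Lemma A.2 is a comparison of the same kind. The additional observation is that, in the present metric and scaling, the *sum* of the local operators is bounded, so each of them is bounded too.

**Analysis of KRR and Nyström Methods:** Comparing regularized empirical and population covariance operators is standard (Caponnetto & De Vito, 2007). Our bound on the part of the target outside the span of the public inputs is the Nyström argument of Rudi et al. (2015), which Park et al. (2024) also use.

## 3. Backgrounds

### 3.1. Preliminaries and Notations

Let $\mathcal X\subset\mathbb R^d$ be compact. Let $\rho$ be a distribution on $\mathcal X\times\mathbb R$ with input marginal $\rho_{\mathbf x}$ and regression function $f_0(\mathbf x)=\mathbf E[y\mid\mathbf x]$. Let $k$ be a continuous positive semi-definite kernel with $k(\mathbf x,\mathbf x)\le\kappa^2$. Its reproducing kernel Hilbert space (RKHS) $\mathbb H$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put $k_{\mathbf x}=k(\mathbf x,\cdot)$ and $L=\mathbf E[k_{\mathbf x}\otimes k_{\mathbf x}]$, so that

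$$\|f\|_{L^2}^2:=\int f^2\,d\rho_{\mathbf x}=\langle Lf,f\rangle .$$

For inputs $\mathbf x^1,\dots,\mathbf x^\ell$, the sampling operator is $Sf=(f(\mathbf x^a))_{a\le\ell}$. We give $\mathbb R^\ell$ the norm $\|\mathbf v\|_2^2=\frac1\ell\sum_a v_a^2$. Then $S^\top\mathbf v=\frac1\ell\sum_a v_ak_{\mathbf x^a}$, and $S^\top S=\frac1\ell\sum_a k_{\mathbf x^a}\otimes k_{\mathbf x^a}$ is the empirical covariance operator.

### 3.2. Technical Assumptions

**Assumption 3.1.** $\operatorname{Var}(y\mid\mathbf x)\le\gamma^2$ for all $\mathbf x\in\mathcal X$.

**Assumption 3.2.** $f_0=L^rg_0$ with $g_0\in\mathbb H$ and $0\le r\le\frac12$.

Park et al. (2023) assume $\mathbf Ey^2<\infty$ and, for some $M,\gamma>0$ and all $\mathbf x$,

$$\mathbf E\left[e^{|y-f_0(\mathbf x)|/M}-\frac{|y-f_0(\mathbf x)|}{M}-1\;\middle|\;\mathbf x\right]\le\frac{\gamma^2}{2M^2}.\tag{1}$$

This implies Assumption 3.1, because $e^u-u-1\ge u^2/2$ for $u\ge0$. Without further conditions on the kernel, the optimal $L^2$ rate from $n$ examples is $n^{-\frac{2r+1}{4r+4}}$ (Caponnetto & De Vito, 2007).

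## 4. KRR with Iterative Ensemble Distillation in FL

### 4.1. Problem Formulation

- There are $m\ge2$ clients, each holding $N$ examples drawn from $\rho$. We write $n=mN$.
- Client $i$ has inputs $\mathbf x_i^1,\dots,\mathbf x_i^N$, labels $\mathbf y_i$, and sampling operator $S_i$. We put $L_i=S_i^\top S_i$ and $\bar L=\frac1m\sum_iL_i$.
- There are $N_p$ public inputs drawn from $\rho_{\mathbf x}$, with sampling operator $S_p$. We put $L_p=S_p^\top S_p$ and, for $\lambda>0$,
$$V=L_p+\lambda I .$$
- All the draws are independent.

Given pseudo labels $\mathbf v\in\mathbb R^{N_p}$, client $i$ computes

$$F_i(\mathbf v)=\operatorname*{argmin}_{f\in\mathbb H}\ \frac1m\|S_if-\mathbf y_i\|_2^2+\frac{m-1}{m}\|S_pf-\mathbf v\|_2^2+\lambda\|f\|^2 .\tag{2}$$

The following is Algorithm 2 of Park et al. (2023), with the choices $\alpha=1/m$ and $\lambda_0=\lambda$ made in their theorem.

> **Algorithm 1** (De-regularized ensemble distillation with $t$ rounds)
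>
> Each client $i$ starts from its local KRR model $f_i$. Each round has three steps.
>
> 1. The server averages the clients' public predictions and obtains $S_p\bar f$, where $\bar f=\frac1m\sum_if_i$.
> 2. In the last round it sets $\mathbf v=S_p\bar f$. In every earlier round it *de-regularizes*, that is, it takes $\mathbf v$ with
> $$S_pV^{-1}S_p^\top\mathbf v=S_p\bar f .\tag{3}$$
> 3. Each client replaces $f_i$ by $F_i(\mathbf v)$.

If the public kernel matrix is invertible, (3) has exactly one solution. In general, Lemma A.1 shows that a solution exists and that all solutions give the same update. We write $\tilde f_{j,t}$ for the output of client $j$, and $\tilde f_j=\lim_{t\to\infty}\tilde f_{j,t}$. We prove below that this limit exists in $\mathbb H$.

### 4.2. Main Result

The statement to be proved is the following.

**Theorem 4.1** (Park et al., 2023, Theorem 5.5). *Suppose that (1) holds, that Assumption 3.2 holds with $r>0$, and that the public kernel matrix is invertible. Suppose that, for a fixed $\epsilon\in(0,\frac12)$,*

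$$N_p\ge\max\left(\left(m^{\frac{3r+2}{2r^2+2r}}N^{\frac1{2r+2}}\right)^{\frac1{1-\epsilon}},\ (m-1)N\right).$$

*Then, with $\lambda=n^{-\frac1{2r+2}}$, every client $j$ satisfies $\mathbf E\|\tilde f_j-f_0\|_{L^2}=O\big(n^{-\frac{2r+1}{4r+4}}\big)$.*

We prove it in a stronger form.

**Theorem 4.2.** *Suppose that Assumptions 3.1 and 3.2 hold and that $N_p\ge\frac12n^{\frac1{r+1}}$. Then, with $\lambda=n^{-\frac1{2r+2}}$, every client $j$ satisfies*

$$\left(\mathbf E\|\tilde f_j-f_0\|_{L^2}^2\right)^{1/2}\le14\,(1+20\kappa^2)^4\,\big(\kappa\gamma+\|g_0\|\big)\,n^{-\frac{2r+1}{4r+4}} .$$

The proof is in Appendix A.2. Theorem 4.1 follows by Jensen's inequality, since (1) implies Assumption 3.1 and $(m-1)N\ge n/2\ge\frac12n^{\frac1{r+1}}$. In particular, $(m-1)N$ public inputs always suffice. Park et al. observed this in their experiments (their Section 6.3), but their theorem did not cover it.

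### 4.3. An Error Bound for Fixed Inputs

Let $\theta\ge1$ be the smallest number such that

$$A\le\theta A'\quad\text{for all }A,A'\in\{L+\lambda I,\ \bar L+\lambda I,\ V\}.\tag{4}$$

Define also

$$\widehat{\mathcal N}=\frac1n\sum_{i,a}\big\langle(L+\lambda I)^{-1}k_{\mathbf x_i^a},k_{\mathbf x_i^a}\big\rangle\le\frac{\kappa^2}{\lambda}.$$

We write $\mathbf E_X$ for expectation conditional on all private and public inputs.

**Theorem 4.3.** *Under Assumptions 3.1 and 3.2, for every $\lambda>0$, all inputs, and every $j$, the limit $\tilde f_j$ exists and*

$$\left(\mathbf E_X\|\tilde f_j-f_0\|_{L^2}^2\right)^{1/2}\le14\,\theta^4\left(\gamma\sqrt{\widehat{\mathcal N}/n}+\lambda^{r+\frac12}\|g_0\|\right).$$

The proof is in Appendix A.1. The right side is the usual variance and bias bound for centralized KRR. It does not depend on how the $n$ inputs are assigned to the clients.

Two observations give this result. First, the average $K$ of the clients' update operators has $I-K$ of order $1/m$ from above and below (Lemma A.2). The lower bound shows that errors are amplified by a factor of order at most $m$.

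Second, let $P$ be the projection onto the span of the public features. The part $q=(I-P)f_0$ of the target that the public inputs miss enters each round only through $-PKq=P(I-K)q$. By the upper bound, this term carries a factor $1/m$, which cancels the amplification. The original proof pays the full factor $m$ on $q$, and this is the source of its first condition on $N_p$.

### 4.4. Kernels of Small Effective Dimension

Let $\mathcal N(\lambda)=\operatorname{tr}((L+\lambda I)^{-1}L)=\mathbf E\widehat{\mathcal N}$. A sharper standard estimate of $\theta$ gives the following.

**Corollary 4.4.** *Suppose that Assumptions 3.1 and 3.2 hold and that $\mathcal N(\lambda)\le C_e\lambda^{-s}$ for all $\lambda>0$, where $0<s\le1$. Take $\lambda=n^{-\frac1{2r+1+s}}$ and $N_p\ge176\kappa^2\lambda^{-1}\log n$. Then, uniformly in $m$ and $j$,*

$$\mathbf E\|\tilde f_j-f_0\|_{L^2}^2=O\left(n^{-\frac{2r+1}{2r+1+s}}\right)\quad\text{as }n\to\infty .$$

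The proof is in Appendix A.3. This is the rate of centralized KRR under the same capacity condition (Caponnetto & De Vito, 2007).

## 5. Conclusions

De-regularized ensemble distillation is a projected proximal iteration whose spectral gap is controlled by the pooled and public data. This gives a short proof that every client attains the centralized rate, and it removes several assumptions of the original theorem.

## A. Proofs for Section 4

### A.1. Proof of Theorem 4.3

Let $\mathbb H_V$ be $\mathbb H$ with the equivalent inner product $\langle f,h\rangle_V=\langle Vf,h\rangle$. We write $\|\cdot\|_V$ for its vector and operator norms, and $\preceq$ for its operator order. If $A$ is self-adjoint on $\mathbb H$, then $\langle V^{-1}Af,h\rangle_V=\langle Af,h\rangle$. Hence $V^{-1}A$ is self-adjoint on $\mathbb H_V$, and

$$aV\le A\le bV\quad\Longrightarrow\quad aI\preceq V^{-1}A\preceq bI.\tag{5}$$

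Let $P$ be the orthogonal projection in $\mathbb H$ onto $\operatorname{ran}S_p^\top=(\ker S_p)^\perp$. Since $L_pP=PL_p=L_p$, the projection $P$ commutes with $V$. It is therefore an orthogonal projection in $\mathbb H_V$ as well.

**Lemma A.1.** *A vector $\mathbf v$ solves (3) if and only if $V^{-1}S_p^\top\mathbf v=P\bar f$. Such a vector exists.*

*Proof.* As $\mathbf v$ varies, $u=V^{-1}S_p^\top\mathbf v$ ranges over $\operatorname{ran}P$. Equation (3) says that $u-\bar f\in\ker S_p=\ker P$, that is, $u=P\bar f$. □

Now define

$$B_i=\frac{V^{-1}(L_i+\lambda I)}{m-1},\qquad K_i=(I+B_i)^{-1},\qquad K=\frac1m\sum_{i=1}^mK_i .$$

By (5), $B_i\succeq0$. So $0\preceq K_i\preceq I$ and $0\preceq K\preceq I$. The next lemma is the main step.

**Lemma A.2.** $\displaystyle\ \frac1{3m\theta^2}\,I\preceq I-K\preceq\frac{2\theta}m\,I.$

*Proof.* We have $\sum_iB_i=\frac m{m-1}V^{-1}(\bar L+\lambda I)$, so (4) and (5) give

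$$\theta^{-1}I\preceq\sum_iB_i\preceq2\theta I.\tag{6}$$

The summands are positive, so each $B_i$ has its spectrum in $[0,2\theta]$. On that interval, $\frac{x}{3\theta}\le1-\frac1{1+x}\le x$. Hence $\frac1{3\theta}B_i\preceq I-K_i\preceq B_i$. Average over $i$ and apply (6). □

*Proof of Theorem 4.3.* Write $\varepsilon_i^a=y_i^a-f_0(\mathbf x_i^a)$, and define the noise and bias terms

$$z_i=\frac1{(m-1)N}\sum_{a=1}^N\varepsilon_i^a\,V^{-1}k_{\mathbf x_i^a},\qquad w=\lambda V^{-1}f_0,\qquad\eta_i=z_i-\frac w{m-1}.$$

The normal equation of (2) is

$$\big(L_i+\lambda I+(m-1)V\big)F_i(\mathbf v)=S_i^\top\mathbf y_i+(m-1)S_p^\top\mathbf v .$$

Subtract $(L_i+\lambda I+(m-1)V)f_0$ from both sides and apply $\frac1{m-1}K_iV^{-1}$. This gives

$$F_i(\mathbf v)-f_0=K_i\big(\eta_i+V^{-1}S_p^\top\mathbf v-f_0\big).\tag{7}$$

**Step 1: the de-regularized rounds.** Let $\bar f_t$ be the mean of the local models entering round $t$. Put $e_t=P(\bar f_t-f_0)$ and $q=(I-P)f_0$. Since $V$ acts as $\lambda I$ on $\ker P$, we have $q=(I-P)w$, and so $\|q\|_V\le\|w\|_V$.

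In a de-regularized round, Lemma A.1 gives $V^{-1}S_p^\top\mathbf v-f_0=e_t-q$. Average (7) over $i$, apply $P$, and use $Pq=0$:

$$e_{t+1}=PKe_t+P\left(\frac1m\sum_iK_i\eta_i+(I-K)q\right).$$

By Lemma A.2, $\|PK\|_V\le1-\frac1{3m\theta^2}$ and $\|I-K\|_V\le\frac{2\theta}m$. So $e_t$ converges to the fixed point $e_\infty$ of this affine contraction, and

$$\|e_\infty\|_V\le3\theta^2\left(\Big\|\sum_iK_i\eta_i\Big\|_V+2\theta\|w\|_V\right)\le3\theta^2\Big\|\sum_iK_iz_i\Big\|_V+12\theta^3\|w\|_V .\tag{8}$$

The last inequality uses $\|K_i\|_V\le1$ and $\frac m{m-1}\le2\le2\theta$.

**Step 2: the last round.** Here $\mathbf v=S_p\bar f_t$, so $V^{-1}S_p^\top\mathbf v-f_0=V^{-1}L_pe_t-w$. By (7),

$$\tilde f_{j,t}-f_0=K_j\big(\eta_j+V^{-1}L_pe_t-w\big).$$

Thus the limit $\tilde f_j$ exists. Since $\|V^{-1}L_p\|_V\le1$ by (5), inequality (8) gives

$$\|\tilde f_j-f_0\|_V\le\|z_j\|_V+3\theta^2\Big\|\sum_iK_iz_i\Big\|_V+14\theta^3\|w\|_V .\tag{9}$$

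**Step 3: variance and bias.** Inversion reverses the operator order, so (4) gives $V^{-1}\le\theta(L+\lambda I)^{-1}$. Given the inputs, $V$, $\theta$ and the $K_i$ are fixed, while the $\varepsilon_i^a$ are independent and centered. Cross terms therefore vanish, and both $\mathbf E_X\|z_j\|_V^2$ and $\mathbf E_X\|\sum_iK_iz_i\|_V^2$ are at most

$$\sum_i\mathbf E_X\|z_i\|_V^2\le\frac{\gamma^2}{(m-1)^2N^2}\sum_{i,a}\big\langle V^{-1}k_{\mathbf x_i^a},k_{\mathbf x_i^a}\big\rangle\le\frac{4\theta\gamma^2\widehat{\mathcal N}}n .$$

Since $0\le2r\le1$, we have $\mu^{2r}/(\mu+\lambda)\le\lambda^{2r-1}$ for all $\mu\ge0$. Hence

$$\|w\|_V^2=\lambda^2\langle V^{-1}f_0,f_0\rangle\le\theta\lambda^2\big\langle(L+\lambda I)^{-1}L^{2r}g_0,g_0\big\rangle\le\theta\lambda^{2r+1}\|g_0\|^2 .$$

Finally, $\|f\|_{L^2}\le\sqrt\theta\,\|f\|_V$ by (4). Applying Minkowski's inequality to (9), we obtain

$$\left(\mathbf E_X\|\tilde f_j-f_0\|_{L^2}^2\right)^{1/2}\le8\theta^3\gamma\sqrt{\widehat{\mathcal N}/n}+14\theta^4\lambda^{r+\frac12}\|g_0\| ,$$

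which implies the claim. □

### A.2. Proof of Theorem 4.2

Each operator in (4) is at least $\lambda I$. So $A\le A'+\|A-A'\|I\le(1+\|A-A'\|/\lambda)A'$, and

$$\theta\le1+\frac{\|\bar L-L\|+\|L_p-L\|}{\lambda}.$$

The hypotheses give $\lambda^2n\ge1$ and $\lambda^2N_p\ge\frac12$. By Lemma B.1,

$$(\mathbf E\theta^8)^{1/8}\le1+\frac{8\kappa^2}{\lambda\sqrt n}+\frac{8\kappa^2}{\lambda\sqrt{N_p}}\le1+20\kappa^2 .$$

Moreover, $\widehat{\mathcal N}/n\le\kappa^2/(\lambda n)=\kappa^2\lambda^{2r+1}$. Squaring the bound of Theorem 4.3 and taking expectations gives

$$\mathbf E\|\tilde f_j-f_0\|_{L^2}^2\le14^2(1+20\kappa^2)^8\big(\kappa\gamma+\|g_0\|\big)^2\lambda^{2r+1}.$$

Since $\lambda^{2r+1}=n^{-\frac{2r+1}{2r+2}}$, this proves Theorem 4.2, and with it Theorem 4.1. □

### A.3. Proof of Corollary 4.4

Only this subsection uses an outside result. It is the operator Bernstein bound of Rudi et al. (2015, Proposition 8), which for a kernel bounded by $\kappa^2$ implies the following. Let $\hat L$ be the empirical covariance operator of $\ell$ independent draws from $\rho_{\mathbf x}$, and let $0<\lambda\le\|L\|$ and $0<\delta<\frac12$. Then, with probability at least $1-2\delta$,

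$$\big\|(L+\lambda I)^{-1/2}(\hat L-L)(L+\lambda I)^{-1/2}\big\|\le\frac43u+\sqrt{2u},\qquad u=\frac{\kappa^2}{\lambda\ell}\log\frac{4\kappa^2}{\lambda\delta}.$$

Take $\delta=n^{-9}$, and note that $\lambda\ge1/n$. For all large $n$, we have $\lambda\le\|L\|$, the logarithm is at most $11\log n$, and both $n$ and $N_p$ are at least $176\kappa^2\lambda^{-1}\log n$. Then $u\le\frac1{16}$ for both samples, and the right side is less than $\frac12$.

So, with probability at least $1-4n^{-9}$, both $\bar L+\lambda I$ and $V$ lie between $\frac12(L+\lambda I)$ and $\frac32(L+\lambda I)$, and hence $\theta\le3$. By Theorem 4.3, this event contributes $O(\mathcal N(\lambda)/n+\lambda^{2r+1})=O(\lambda^{2r+1})$ to the mean squared error.

On the complement we use the bounds $\theta\le1+\kappa^2/\lambda\le1+\kappa^2n$ and $\widehat{\mathcal N}/n\le\kappa^2$, which always hold. Its contribution is $O(n^8\cdot n^{-9})$, which is also $O(\lambda^{2r+1})$. □

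## B. Auxiliary Lemma

The following moment bound is standard. We include its proof so that the main argument is complete.

**Lemma B.1.** *If $\hat L$ is the empirical covariance operator of $\ell$ independent draws from $\rho_{\mathbf x}$, then $\big(\mathbf E\|\hat L-L\|^8\big)^{1/8}\le8\kappa^2/\sqrt\ell$.*

*Proof.* The operators $Z_a=k_{\mathbf x^a}\otimes k_{\mathbf x^a}-L$ are independent and centered, and their Hilbert–Schmidt norms are at most $2\kappa^2$. Expand

$$\Big\|\sum_aZ_a\Big\|_{HS}^8=\sum_{a_1,\dots,a_8}\langle Z_{a_1},Z_{a_2}\rangle_{HS}\cdots\langle Z_{a_7},Z_{a_8}\rangle_{HS}.$$

A term has mean zero if some index occurs exactly once. Every other term involves at most four distinct indices, so there are at most $4^8\ell^4$ such terms. Each is at most $(2\kappa^2)^8$. Dividing by $\ell^8$ gives $\mathbf E\|\hat L-L\|_{HS}^8\le(8\kappa^2)^8/\ell^4$, and the operator norm is at most the Hilbert–Schmidt norm. □
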